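# Budgeted Bellman Optimality in Continuous State Space: a Counterexample and a Short Proof of the Corrected Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process (BMDP) asks for a policy that maximises reward under an adjustable bound on expected cost. The main theorem of Carrara et al. (2019) states that the optimal action-value function of a BMDP is a fixed point of their Budgeted Bellman Optimality operator. We show that this theorem is false, so it has no proof at its published strength. In a five-state example, the operator has a single bounded fixed point, whose greedy policy collects an arbitrarily small fraction of the optimal reward. The equation becomes true when the next budget may depend on the next state and admissibility is tested at that state. We give a short proof of this corrected theorem on any measurable state space, by differentiating an ordinary Bellman equation in one parameter. We also prove what remains valid for the published operator.

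## 1 Introduction

A Markov Decision Process (MDP) models sequential decisions that are judged by one reward signal $R_r$. A *Constrained* MDP adds a cost signal $R_c$ and a budget $\beta$ (Beutler and Ross, 1985; Altman, 1999). From a state $s$, one then solves

$$\max_\pi\ \mathbb E\Big[\sum_{t\ge0}\gamma^tR_r(s_t,a_t)\Big]\quad\text{s.t.}\quad\mathbb E\Big[\sum_{t\ge0}\gamma^tR_c(s_t,a_t)\Big]\le\beta. \tag{1}$$

A *Budgeted* MDP (Boutilier and Lu, 2016) asks for one policy that solves (1) for all budgets at once.

To treat continuous states, Carrara et al. (2019) let the policy announce a next budget together with its action. Their Theorem 1 is a fixed-point equation $Q^*=\mathcal TQ^*$ for this model. However, the budget is announced before the next state is known, so every successor receives the same amount. An optimal policy may need to spend in one successor and save in another.

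Our first contribution turns this observation into a counterexample. Second, we give a short, self-contained proof of the corrected equation. That equation is known in other forms (Section 4), and what we add is the argument. One differentiation yields the equation, an explicit optimal policy and its measurability, with no compactness of a policy space, selection theorem or duality theorem. Third, we return to the published operator. After correcting the definition of $Q^*$, its equation holds for deterministic dynamics. For stochastic dynamics in which all budgets are feasible, the cost half holds and the reward half becomes an inequality. All proofs are in Appendix A.

## 2 Budgeted Dynamic Programming

The state space $\mathcal S$ is any measurable space, the action set $\mathcal A$ is finite, $P$ is a transition kernel and $\gamma\in(0,1)$. The signal $R=(R_r,R_c)$ is bounded and measurable. We write $Pf(s,a)=\int f(s')P(ds'|s,a)$.

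Budgets lie in an interval $\mathcal B$. An augmented state $\bar s=(s,\beta)$ is *feasible* if $\beta\ge c_{\min}(s)$, the least expected discounted cost from $s$. Only feasible states are kept. (The source prints the feasibility inequality in the reverse direction, an evident misprint.)

In the published model, an augmented action $\bar a=(a,b)\in\mathcal A\times\mathcal B$ leads to $(s',b)$ with $s'\sim P(\cdot|s,a)$. We call this kernel $\bar P$. A policy $\pi$ draws $\bar a$ given $\bar s$. Its expected discounted returns $V^\pi,Q^\pi$ take values in $\mathbb R^2$, and conditioning on the first step gives

$$Q^\pi=R+\gamma\bar PV^\pi,\qquad V^\pi(\bar s)=\mathbb E_{\bar a\sim\pi(\bar s)}Q^\pi(\bar s,\bar a). \tag{2}$$

This system has only one bounded measurable solution, since the difference of two solutions has supremum norm at most $\gamma$ times itself.

**Definition 1 (Budgeted optimality).** Write $u\preceq v$ if $u_r<v_r$, or if $u_r=v_r$ and $u_c\ge v_c$. For $X\subseteq\mathbb R^2$, let $\operatorname{best}_\beta X$ be the $\preceq$-greatest $u\in X$ with $u_c\le\beta$, when it exists. A policy is *admissible* at $\bar s=(s,\beta)$ if $V_c^\pi(\bar s)\le\beta$. Set

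$$V^*(\bar s)=\operatorname{best}_\beta\{V^\pi(\bar s):\pi\text{ a policy}\},$$

$$\mathcal GQ(\bar s)=\operatorname{best}_\beta\{\mathbb E_{\bar a\sim\rho}Q(\bar s,\bar a):\rho\text{ a mixture of augmented actions}\},$$

$$\mathcal TQ=R+\gamma\bar P\,\mathcal GQ.$$

A policy is *greedy* for $Q$ if its mixture attains $\mathcal GQ(\bar s)$ at every $\bar s$.

This restates the optimal value, the nested greedy program and the operator of Carrara et al. (2019). We denote their optimal action-value function by $Q^{\rm pub}$. Its reward component is

$$Q^{\rm pub}_r(\bar s,\bar a)=\max\{Q_r^\pi(\bar s,\bar a):\pi\text{ admissible at }\bar s\}, \tag{3}$$

and its cost component is the least $Q_c^\pi(\bar s,\bar a)$ over the admissible policies that attain $V_r^*(\bar s)$. Their Theorem 1 asserts that $Q^{\rm pub}=\mathcal TQ^{\rm pub}$. Their Proposition 2 deduces that its greedy policy is optimal.

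**Theorem 1 (Failure of the published equation).** *For all $\gamma,p\in(0,1)$, there is a BMDP with five states, two actions and $\mathcal B=[0,1]$ in which every budget is feasible and the following hold.*

1. *$\mathcal T$ has exactly one bounded fixed point $Q$.*
2. *Some policy $\pi_0$ is admissible at every augmented state, yet $Q_r^{\pi_0}(\bar s,\bar a)>Q_r(\bar s,\bar a)$ for some $(\bar s,\bar a)$. In particular, $Q^{\rm pub}\ne\mathcal TQ^{\rm pub}$.*
3. *At some augmented state, every greedy policy for $Q$ earns at most $p(2-p)$ times the optimal reward, which is positive.*

**Remark 1 (Other readings of $Q^*$).** The failure does not depend on where admissibility is tested in (3), since $\pi_0$ is admissible everywhere. By item 3, no bounded redefinition of $Q^*$ can make it both a fixed point of the published operator and the source of an optimal greedy policy.

## 3 A Corrected Optimality Equation

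### 3.1 Budget allocations

We keep Definition 1 and make two changes.

**Definition 2 (Corrected model).**

- **(C1)** In an augmented action $(a,b)$, the budget is a measurable *allocation* $b:\mathcal S\to\mathcal B$. The next augmented state is $(s',b(s'))$, and it must be feasible almost surely.
- **(C2)** $Q^*(\bar s,\bar a)$ is the $\preceq$-greatest value of $Q^\pi(\bar s,\bar a)$ over the policies that are admissible at $\bar P(\cdot|\bar s,\bar a)$-almost every successor.

Formally, a policy gives $a$ and $b(s')$ as measurable functions of $\bar s$, a fresh uniform random seed and, in the case of $b$, the state $s'$. Equation (2) is unchanged. Constant allocations are the published actions. Condition (C2) is the constraint that the published proof uses, although it differs from (3).

We say that $\mathcal B$ *covers the costs* if it contains the expected discounted cost of every policy from every state. This can always be arranged by enlarging $\mathcal B$, which does not alter problem (1).

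**Theorem 2 (Budgeted Bellman Optimality, corrected).** *Assume that $\mathcal B$ covers the costs. Under (C1) and (C2), the functions $V^*$ and $Q^*$ exist, $V^*$ is measurable, and*

$$Q^*=\mathcal TQ^*,\qquad \mathcal GQ^*=V^*.$$

*There is a greedy policy for $Q^*$ that mixes at most two augmented actions at each state. Every greedy policy $\pi$ for $Q^*$ satisfies $V^\pi=V^*$ and $Q^\pi=Q^*$.*

The proof also shows that $V^*(s,\beta)$ solves (1) over all history-dependent policies. The correction therefore leaves the underlying control problem as it was.

### 3.2 What remains of the published operator?

**Proposition 1 (Deterministic dynamics).** *If $P$ is deterministic, Theorem 2 holds with the published actions, policies and operator. Change (C1) is then unnecessary.*

**Proposition 2 (Stochastic dynamics).** *Assume that $\mathcal B=[0,M]$ covers the costs and that every pair in $\mathcal S\times\mathcal B$ is feasible. Let $Q^\flat$ be the restriction of $Q^*$ to constant allocations. Then the published operator satisfies*

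$$(\mathcal TQ^\flat)_c=Q^\flat_c,\qquad(\mathcal TQ^\flat)_r\le Q^\flat_r.$$

**Remark 2 (Necessity of the changes).** Theorem 1 shows that (C1) cannot be dropped in general. Neither (C2) nor the covering assumption can be dropped, even for deterministic dynamics. See the end of Appendix A.1.

## 4 Discussion

Budgets that depend on the next state are an established idea. Piunovskiy and Mao (2000) and Chen and Blankenship (2004) derive dynamic programming equations for constrained problems by adding the constraint level to the state. Boutilier and Lu (2016) divide the budget among successors in finite BMDPs. Set-valued Bellman equations for finite models appear in Gan and Mandal (2026) and Feinstein et al. (2026). Theorem 2 is a version of this principle, and we do not claim the principle itself.

The obstruction behind Theorem 1 also has precedents. Haviv (1996) observed that a constrained optimal policy need not remain optimal at a later state. We know of no earlier counterexample to the theorem of Carrara et al.

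The closest argument to ours is that of Chong, Miller and Adaska (2011). For average rewards on countable spaces, they assume a policy and a multiplier that satisfy Lagrangian optimality conditions. They then show that the policy stays optimal at reachable states for a residual constraint. We also keep the multiplier fixed from one state to the next. Mixing two Lagrangian-optimal policies goes back to Beutler and Ross (1985), and to Sennott (1991) for discounted problems. The rule for differentiating a finite maximum is classical.

For finite states, and with the existence of optimal policies granted, the corrected equation also follows from a short exchange of continuation policies. On a continuous space, that route needs optimal policies to exist and to be chosen measurably in $(s,\beta)$. Existence is usually obtained from compactness of a set of measures, as in Feinberg, Jaśkiewicz and Nowak (2018). Our simplification removes both steps: the derivatives of one scalar value function are already measurable, and they give the optimal actions and next budgets. The argument relies on having finitely many actions and one constraint, as in the source paper. The results of Feinberg et al. allow more of both.

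## 5 Conclusion

The published Budgeted Bellman Optimality theorem does not hold, chiefly because one scalar budget cannot be divided among several successors. With allocations and the corrected $Q^*$, the equation holds on every measurable state space and follows from differentiating the classical Bellman equation. The published operator is exact for deterministic dynamics, but can be arbitrarily suboptimal for stochastic ones.

# Appendices

**Outline.** Appendix A.1 gives the counterexample and Appendix A.2 proves the corrected theorem. The two are independent. Appendices A.3 and A.4 treat the published operator.

## A Proofs of Main Results

### A.1 Theorem 1

*Proof.* The states are $o,x,y,z,\bot$ and the actions are $0,1$. Transitions do not depend on the action:

- $o$ leads to $x$;
- $x$ leads to $y$ with probability $p$, and to $z$ otherwise;
- $y$, $z$ and $\bot$ lead to $\bot$.

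The only non-zero signals, written as (reward, cost), are

$$R(y,1)=(1,1),\qquad R(z,1)=(p,1).$$

Always playing $0$ costs nothing, so every budget is feasible. Put $m=p+(1-p)p=p(2-p)<1$.

**The fixed point.** Let $Q=\mathcal TQ$ be bounded. Since $\mathcal GQ$ is an average of values of $Q$, the supremum of $\|Q\|$ over the state $\bot$ is at most $\gamma$ times itself. Hence $Q$ vanishes there. The equation now determines each row below from the preceding ones.

| $s$ | $Q((s,\beta),(a,b))$ | $\mathcal GQ(s,\beta)$ |
|---|---|---|
| $y$ | $a\,(1,1)$ | $\beta\,(1,1)$ |
| $z$ | $a\,(p,1)$ | $\beta\,(p,1)$ |
| $x$ | $\gamma b\,(m,1)$ | $\min(\beta,\gamma)\,(m,1)$ |
| $o$ | $\gamma\min(b,\gamma)\,(m,1)$ | $\min(\beta,\gamma^2)\,(m,1)$ |

Conversely, the table defines a fixed point. This proves item 1.

**A better policy.** Let $\pi_0$ play action $1$ at $(y,1)$ and action $0$ elsewhere. Let it announce the budget $1$ at $(x,\beta)$ when $\beta\ge\gamma p$, and the budget $0$ elsewhere. Its value is $(1,1)$ at $(y,1)$, it is $\gamma p\,(1,1)$ at $(x,\beta)$ for $\beta\ge\gamma p$, and it is zero at all other augmented states. So $\pi_0$ is admissible everywhere. For $\bar s=(o,1)$ and $\bar a=(0,\gamma p)$,

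$$Q_r^{\pi_0}(\bar s,\bar a)=\gamma^2p>\gamma^2pm=Q_r(\bar s,\bar a).$$

The function $Q^{\rm pub}$ is bounded, and $Q_r^{\rm pub}\ge Q_r^{\pi_0}$ by (3). It is therefore not a fixed point, which proves item 2.

If $\pi$ is greedy for $Q$, then $(\mathcal GQ,Q)$ solves (2), so $V^\pi=\mathcal GQ$. At $(x,\gamma p)$, this policy earns $\gamma pm$ while $\pi_0$ earns $\gamma p$. This proves item 3. ∎

**The gap in the published proof.** That proof identifies the cost of an admissible continuation policy with $Q_c^*$. But an admissible policy may leave budget unspent. After announcing $b=1$ at $x$, the policy $\pi_0$ spends $\gamma p$, whereas reward-optimal continuations at $y$ and $z$ spend $\gamma$.

**The claims of Remark 2.** Take $p=1$, so that the dynamics are deterministic and the table still applies.

- Always playing $1$ is admissible at $(x,1)$. Hence $Q_r^{\rm pub}((x,1),(0,0))\ge\gamma$, while the fixed point has value $0$ there. So (C2) is needed.
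- Now use (C2), but shrink $\mathcal B$ to $[0,\frac12]$. Then $Q^*((x,\beta),(a,b))=\gamma b\,(1,1)$, so $(\mathcal GQ^*)_r(x,\frac12)=\gamma/2$. However, $V_r^*(x,\frac12)=\min(\gamma,\frac12)>\gamma/2$. The equation thus fails at $o$ with $b=\frac12$, so the covering assumption is needed.

### A.2 Theorem 2

We use the following facts about a convex function on $\mathbb R$ (Rockafellar, 1970, §§23–24). Its one-sided derivatives $\partial^-\le\partial^+$ exist. The slopes of its supporting lines at a point fill $[\partial^-,\partial^+]$. The function $\partial^+$ is right-continuous, with left limits $\partial^-$.

*Proof.* For $\theta\in\mathbb R$, let $\ell_\theta(u)=(1-\theta)u_r-\theta u_c$. Let $h_\theta$ be the bounded solution of the ordinary Bellman equation

$$h_\theta(s)=\max_{a\in\mathcal A}q_\theta(s,a),\qquad q_\theta=\ell_\theta(R)+\gamma Ph_\theta. \tag{4}$$

Value iteration from $0$ shows that $h$ and $q$ are jointly measurable and convex in $\theta$. It also shows that they are Lipschitz in $\theta$, with constant $\sup|R_r+R_c|/(1-\gamma)$. Define the closed convex set

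$$K(s)=\{u\in\mathbb R^2:\ \ell_\theta(u)\le h_\theta(s)\text{ for all }\theta\}.$$

Iterating $h_\theta\ge q_\theta$ along a trajectory shows that the expected return from $s$ lies in $K(s)$, however the actions are chosen. In particular,

$$V^\pi(\bar s)\in K(s)\quad\text{and}\quad Q^\pi(\bar s,\bar a)\in K(s)\qquad\text{for all }\pi,\bar a. \tag{5}$$

**Step 1: differentiate (4).** Every affine function of $\eta$ equals $\ell_\eta(u)$ for a unique $u$. Let $e^+_\theta(s)$ and $e^-_\theta(s)$ be the vectors that represent the right and left tangents to $\eta\mapsto h_\eta(s)$ at $\theta$. Explicitly,

$$e_\theta^\pm=\big(h_\theta-\theta\,\partial^\pm h_\theta,\ \ -h_\theta-(1-\theta)\,\partial^\pm h_\theta\big). \tag{6}$$

Write $c^\pm_\theta$ for the cost coordinate.

A one-sided tangent to a maximum of finitely many convex functions is the corresponding tangent to one of them. Let $a_\theta^\pm(s)$ be the first action, in a fixed order, that supplies this tangent in (4). Tangents commute with $P$ by dominated convergence, so

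$$e^\pm_\theta(s)=R(s,a)+\gamma Pe^\pm_\theta(s,a)\qquad\text{for }a=a^\pm_\theta(s). \tag{7}$$

All these objects are jointly measurable in $(s,\theta)$, being built from limits of difference quotients and finitely many comparisons.

By (7), $e_\theta^\pm$ is the value of the stationary policy $a^\pm_\theta$. Hence $c^\pm_\theta$ is an allocation of feasible budgets in $\mathcal B$. Also $c_1^\pm=-h_1=c_{\min}$.

**Step 2: find $v(s,\beta):=\operatorname{best}_\beta K(s)$.** Fix $s$ and omit it from the notation. The points of $K$ with $\ell_\theta(u)=h_\theta$ represent the supporting lines at $\theta$. They therefore form the segment $[e_\theta^+,e_\theta^-]$. By (6), $e^-_\theta-e^+_\theta$ is a non-negative multiple of $(\theta,1-\theta)$. This has three consequences.

- **(i)** For $\theta=0$, the segment consists of the points of greatest reward, and $e_0^+$ is the cheapest. So $v(s,\beta)=e_0^+$ whenever $\beta\ge c_0^+$.
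- **(ii)** For $\theta=1$, it consists of the points of least cost, and $e_1^-$ has the greatest reward. So $v(s,c_1^-)=e_1^-$.
- **(iii)** For $0<\theta<1$, every $u$ in the segment satisfies $v(s,u_c)=u$. Indeed, if $u'\in K$ and $u'_c\le u_c$, then $(1-\theta)(u'_r-u_r)\le\theta(u'_c-u_c)\le0$. Hence $u'_r\le u_r$, with equality only if $u'=u$.

The feasible budgets not covered by (i) or (ii) satisfy $c_1^-<\beta<c_0^+$. For these, set

$$\theta=\inf\{\eta\in\mathbb Q\cap(0,1):c^+_\eta\le\beta\}.$$

The function $\eta\mapsto c_\eta^+$ is right-continuous with left limits $c_\eta^-$. Hence $0<\theta<1$ and $c^+_\theta\le\beta\le c_\theta^-$. By (iii), $v(s,\beta)$ is the point of $[e^+_\theta,e^-_\theta]$ with cost $\beta$.

In all cases, we have obtained

$$v(s,\beta)=w\,e_\theta^-(s)+(1-w)\,e^+_\theta(s), \tag{8}$$

where $\theta,w\in[0,1]$ are measurable in $(s,\beta)$. We take $(\theta,w)=(0,0)$ in case (i), and otherwise $(1,1)$ in case (ii). In the last case, $w=(\beta-c_\theta^+)/(c_\theta^--c_\theta^+)$ with $0/0=0$. Thus $v$ is bounded and measurable.

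A tangent with positive weight in (8) is $e_0^+$, or $e_1^-$, or $e_\theta^\pm$ with $0<\theta<1$. Applying (i)–(iii) at any other state $s'$, each such tangent satisfies

$$v\big(s',c^\pm_\theta(s')\big)=e^\pm_\theta(s'). \tag{9}$$

**Step 3: read off the policy.** At $(s,\beta)$, let $\pi^*$ play $(a^-_\theta(s),c^-_\theta)$ with probability $w$, and $(a^+_\theta(s),c^+_\theta)$ otherwise. By (9), (7) and (8),

$$\mathbb E_{\bar a\sim\pi^*(\bar s)}\big[R+\gamma\bar Pv\big](\bar s,\bar a)=w\,e^-_\theta(s)+(1-w)\,e_\theta^+(s)=v(\bar s).$$

Uniqueness in (2) gives $V^{\pi^*}=v$. By (5), no admissible policy does better, so $V^*=V^{\pi^*}=v$.

If $\pi$ is admissible at almost every successor of $(\bar s,\bar a)$, then $V^\pi\preceq V^{\pi^*}$ at almost every successor. Integration preserves $\preceq$: the rewards are ordered, and if their integrals agree then they agree almost everywhere, so the costs are ordered. Since $\pi^*$ is admissible everywhere,

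$$Q^*=Q^{\pi^*}=R+\gamma\bar PV^*. \tag{10}$$

By (5), every mixture of the values $Q^*(\bar s,\cdot)$ lies in $K(s)$. The mixture $\pi^*(\bar s)$ attains $\operatorname{best}_\beta K(s)$. Hence $\pi^*$ is greedy and $\mathcal GQ^*=V^*$, so (10) reads

$$Q^*=\mathcal TQ^*.$$

Finally, $(V^*,Q^*)$ solves (2) for every greedy policy $\pi$, and so equals $(V^\pi,Q^\pi)$. ∎

### A.3 Proposition 1

*Proof.* When $P(\cdot|s,a)$ is a point mass, the allocation $c_\theta^\pm$ is almost surely equal to the constant $Pc^\pm_\theta(s,a)$. Replace it by this constant in Step 3. Then $\pi^*$ is a policy of the published model, and the rest of the proof applies unchanged. ∎

### A.4 Proposition 2

*Proof.* The assumptions give $c_{\min}\equiv0$. By Step 2, $V_c^*(s,\beta)=\min(\beta,c_0^+(s))$. The function $V_r^*(s,\cdot)$ is concave and upper semicontinuous on $[0,M]$, because $K(s)$ is convex and closed. It is therefore continuous. By (10) and dominated convergence, $Q^\flat$ is continuous in $b$.

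The mixtures of $Q^\flat(\bar s,\cdot)$ thus form a compact convex set $H\subseteq K(s)$. By (7), $H$ contains $e_0^+(s)$, reached by the action $(a_0^+(s),M)$. It also contains a point of cost $0$, reached by $(a_1^-(s),0)$. So $g(\bar s)=\operatorname{best}_\beta H$ exists, and $g_r\le V_r^*$.

If $\beta\ge c_0^+(s)$, then $g(\bar s)=e_0^+(s)$. Otherwise $g(\bar s)$ is cheaper than $e_0^+(s)$, and so has strictly less reward. Its cost must then equal $\beta$, since mixing in a little of $e_0^+(s)$ would improve it if any budget were left. In both cases, $g_c=V_c^*$.

The function $g_r$ is measurable. Indeed, take the supremum of $u_r$ over the countably many finite mixtures $u$ with rational weights and rational budgets, subject to $u_c<\beta+1/n$. By continuity and compactness, this converges to $g_r$ as $n\to\infty$.

The result now follows from $\mathcal TQ^\flat-Q^\flat=\gamma\bar P(g-V^*)$. ∎
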